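\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stmt}[1]{\medskip\textit{#1}:}

\begin{document}
\title{Guaranteed Reachability of Unknown Nonlinear Systems\\ Beyond Guaranteed Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system whose model has been lost can safely plan only for states that all plausible models can reach. We study this guaranteed reachable set for a control-affine system, given its dynamics at the initial state and Lipschitz bounds. Existing underapproximations for this problem integrate velocities common to all consistent systems. We replace them by a sublevel set of one convex function, the Legendre transform of a weighted distance. This set is guaranteed to be reachable, contains every state reached with common velocities, and requires no assumption on the range of the dynamics. When the bounds are imposed only relative to the initial state, it equals the guaranteed reachable set at every horizon, provided that the initial drift is zero or the initial actuation is isotropic. Under global Lipschitz bounds, with zero initial drift and full actuation, it captures asymptotically all the volume of the guaranteed reachable set as one direction of actuation becomes much weaker than all others. In the same limit, common velocities capture a vanishing fraction.
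\end{abstract}

\textbf{\textit{Index terms---}} Reachable Set Computation, Nonlinear Control Systems, Uncertain Systems, Hamilton--Jacobi Inequalities

\section{Introduction}

After a serious failure, a vehicle may have to choose a destination before it can identify its new dynamics. Ornik \cite{O} modeled this situation by assuming that only the dynamics at the current state and bounds on their rate of change are available. The states that every system consistent with this information can reach form the \textit{guaranteed reachable set (GRS)}. Shafa and Ornik \cite{SO} underapproximated the GRS by placing balls and polytopes inside the \textit{guaranteed velocity set (GVS)}, which consists of the velocities available to all consistent systems.

The main contribution of this paper is a convex underapproximation $\K(T)$ of the GRS that does not pass through the GVS. It is valid for all data and all horizons $T$, without the range assumption of \cite{SO} (Theorem 1). It contains the reachable set generated by the \textit{entire} GVS, and hence those of \cite[Theorems 3 and 4]{SO} (Theorem 2). We then show that it is optimal in two senses. If the bounds are imposed only relative to the initial state, $\K(T)$ is exactly the GRS whenever the initial drift is zero or the initial actuation is isotropic (Theorem 3). For the globally Lipschitz systems of \cite{SO}, with zero initial drift and full actuation, $\K(T)$ and the GRS lie between two explicit lens-shaped sets (Theorem 4). These agree asymptotically as one direction of actuation becomes much weaker than all others. In that limit, our gain in volume over every method based on the GVS is unbounded.

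Work following \cite{SO} inscribed maximal ellipsoids in the GVS of fully actuated systems \cite{SO2}, extended the ball construction to Riemannian manifolds \cite{SO3}, synthesized controllers along guaranteed paths \cite{Meng}, and treated underactuated systems with a known cascade structure \cite{RPC}. The last of these papers defines consistency by bounds relative to the initial state, as we do in Theorem 3. All four rely on guaranteed velocities. A different method \cite{EK} shrinks the reachable set of a nominal model by a bound on the deviation of trajectories. To our knowledge, no earlier work determines the GRS for general anisotropic actuation under either notion of consistency.

Guaranteed velocities force all systems to follow one path, while the GRS only asks them to share an endpoint. We exploit this difference by studying functions that certify that a state is \textit{not} reachable. Their existence is an instance of the duality between optimal control and smooth Hamilton--Jacobi subsolutions \cite{V}. We bound all such certificates by a formula in the spirit of Hopf's \cite{BE}; related formulas for state-dependent Hamiltonians were conjectured in \cite{Chow}. The bound uses a minimax critical value of a generating function, an idea from the Chaperon--Sikorav--Viterbo theory of variational solutions (see \cite{BC}).

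Section 2 states the problem. Section 3 constructs $\K(T)$ and compares it with guaranteed velocities. Section 4 proves the two optimality results, and Section 5 revisits the examples of \cite{SO}.

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_1,\dots,e_n$ for the coordinate vectors. The closed ball with center $c$ and radius $r$ is $\mathbb{B}^n(c;r)$. We let $s_+=\max\{s,0\}$, and denote the pseudoinverse of $M$ by $M^\dagger$. The \textit{$\eta$-mollification} of a function is its convolution with a smooth probability density supported in $\mathbb{B}^n(0;\eta)$. Relations involving derivatives of Lipschitz functions hold almost everywhere.

\section{Problem Statement}

We consider the system
\begin{equation}\label{sys}
\dot x=f(x)+G(x)u,\qquad x(0)=0,
\end{equation}
with $x(t)\in\R^n$ and measurable inputs $u(t)\in\mathcal{U}=\mathbb{B}^m(0;1)$.

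\subsection{Assumptions and Technical Requirements}

\textit{Assumption 1}: The values $a=f(0)$ and $B=G(0)$ and the bounds $L_f,L_G>0$ are known.

\medskip
Let $L=L_f+L_G$. After rotating coordinates, $BB^T=\Sigma^2$, where $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$. We call the actuation \textit{full} if $\sigma_n>0$ and \textit{isotropic} if $\sigma_1=\sigma_n$. The support function of $a+B\mathcal{U}$ is
\[
h(p)=\ip{a}{p}+\|\Sigma p\|.
\]

Let $\mathcal{D}_{con}$ consist of all pairs $(f,G)$ with $f(0)=a$, $G(0)=B$, and global Lipschitz constants $L_f$ and $L_G$. Let $\mathcal{D}_{pt}\supseteq\mathcal{D}_{con}$ consist of all locally Lipschitz pairs satisfying the \textit{pointwise bounds}
\begin{equation}\label{pt}
\|f(x)-a\|\le L_f\|x\|,\qquad \|G(x)-B\|\le L_G\|x\|.
\end{equation}
The estimates of \cite{O,SO} use $L_f$ and $L_G$ only through \eqref{pt}.

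In \cite{SO} it is also assumed that $f=Rr$ and $G=RH$, with $R$ constant and $H(0)$ invertible. Then $f(x)$ and the columns of $G(x)$ lie in $E=\mathrm{Im}(B)$, and so do all trajectories. Conversely, a consistent system on $E$ extends to $\R^n$ by composition with the orthogonal projection onto $E$. The extension has the required form with $R=B$, $r=B^\dagger f$, and $H=I+B^\dagger(G-B)$. The setting of \cite{SO} is therefore our case of full actuation, with $E$ as the state space.

\subsection{Guaranteed Reachable Set}

Let $\mathcal{R}^{f,G}(T)$ be the set of states that \eqref{sys} can reach at some time in $[0,T]$. The two classes of systems give
\[
\mathcal{R}^{\mathcal G}(T)=\bigcap_{(f,G)\in\mathcal{D}_{con}}\mathcal{R}^{f,G}(T),\qquad
\mathcal{R}^{\mathcal G}_{pt}(T)=\bigcap_{(f,G)\in\mathcal{D}_{pt}}\mathcal{R}^{f,G}(T)\subseteq\mathcal{R}^{\mathcal G}(T).
\]

\stmt{Problem 1} Determine $\mathcal{R}^{\mathcal G}_{pt}(T)$, the largest underapproximation of $\mathcal{R}^{\mathcal G}(T)$ that \eqref{pt} can justify, and estimate the gap between the two sets.

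\section{Guaranteed Arrival Times}

We first identify the limitation of guaranteed velocities. We then derive an upper bound on the time that any consistent system needs to reach a given state.

\subsection{Guaranteed Velocity Set}

The approach of \cite{O,SO,SO2} underapproximates the right hand side of
\begin{equation}\label{odi}
\dot x\in\mathcal{V}^{\mathcal G}_x=\bigcap_{(f,G)\in\mathcal{D}_{con}}\big(f(x)+G(x)\mathcal{U}\big),\qquad x(0)=0.
\end{equation}
For $r\ge0$ and $p\in\R^n$, define
\[
\Ham(r,p)=\ip{a}{p}+\big(\|\Sigma p\|-L_Gr\|p\|\big)_+-L_fr\|p\|.
\]

\stmt{Lemma 1} For all $(f,G)\in\mathcal{D}_{pt}$ and $x,p\in\R^n$,
\begin{equation}\label{ham}
\max_{u\in\mathcal U}\ip{p}{f(x)+G(x)u}\ge\Ham(\|x\|,p).
\end{equation}
Every $v\in\mathcal{V}^{\mathcal G}_x$ satisfies $\ip{p}{v}\le\Ham(\|x\|,p)$. In particular, $\mathcal{V}^{\mathcal G}_x=\emptyset$ if $\|x\|>\sigma_n/L$.

\begin{proof}
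The maximum equals $\ip{p}{f(x)}+\|G(x)^Tp\|$, so \eqref{ham} follows from \eqref{pt}. For the second claim we may take $\|p\|=1$. Choose a unit vector $w$ with $B^Tp=\|\Sigma p\|w$. The pair
\[
f(z)=a-L_f\|z\|p,\qquad G(z)=B-\min\{L_G\|z\|,\|\Sigma p\|\}\,pw^T
\]
belongs to $\mathcal{D}_{con}$ and attains equality in \eqref{ham}. Finally, $\Ham(r,e_n)+\Ham(r,-e_n)=2\max\{\sigma_n-Lr,-L_fr\}$ is negative for $r>\sigma_n/L$.
\end{proof}

Thus, solutions of \eqref{odi} never leave $\mathbb{B}^n(0;\sigma_n/L)$, however strong the other directions of actuation may be.

\subsection{Convex Underapproximation}

Set $\rho(0)=0$ and, for $p\ne0$,
\begin{equation}\label{rho}
\rho(p)=\max\left\{0,\ \frac{h(p)-1}{L\|p\|},\ \frac{\ip{a}{p}-1}{L_f\|p\|}\right\}.
\end{equation}
This function is chosen so that
\begin{equation}\label{equiv}
\Ham(r,p)\le1\iff\rho(p)\le r .
\end{equation}
It vanishes exactly where $h\le1$, in particular near $0$. It is bounded and globally Lipschitz, since both fractions in \eqref{rho} and their gradients are bounded away from the origin.

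A \textit{test curve} is a Lipschitz curve $\gamma:[0,S]\to\R^n$, $S\ge0$, with $\rho(\gamma(0))=0$. Its weighted length is $\ell(\gamma)=\int_0^S\rho(\gamma)\|\dot\gamma\|\,ds$. Let $d(p)$ be the infimum of $\ell(\gamma)$ over all test curves ending at $p$. Then $d\ge0$, and $d=0$ wherever $\rho=0$. Appending segments to test curves shows that $d$ is Lipschitz with $\|\nabla d\|\le\rho$. We define
\begin{equation}\label{theta}
\Theta(y)=\sup_{p\in\R^n}\big(\ip{y}{p}-d(p)\big),\qquad \K(T)=\{y\mid\Theta(y)\le T\}.
\end{equation}
These objects depend only on the known data, and one function $\Theta$ serves all horizons.

We say that a test curve \textit{excludes} $(y,T)$ if $\ip{y}{\gamma(S)}-\ell(\gamma)>T$. Such a curve exists exactly when $y\notin\K(T)$. We may \textit{trim} it by discarding everything before the last zero of $\rho(\gamma)$. The trimmed curve still excludes $(y,T)$, and it either is a single point or avoids the origin.

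We show that $\K(T)$ is guaranteed to be reachable in two steps. The first is a form of the duality in \cite{V}, which we prove for completeness.

\stmt{Lemma 2} Let $(f,G)\in\mathcal{D}_{pt}$ and $y\notin\mathcal{R}^{f,G}(T)$. There is a smooth function $\tau$, constant outside a compact set, such that $\tau(0)=0$, $\tau(y)>T$, and
\begin{equation}\label{sub}
\rho(\nabla\tau(x))\le\|x\|\quad\text{for all }x.
\end{equation}

\begin{proof}
For $0<\varepsilon\le1$, let $\mathcal{S}_\varepsilon(t)$ be the set reached within time $t$ from $\mathbb{B}^n(0;\varepsilon)$ by
\begin{equation}\label{infl}
\dot z\in f(z)+G(z)\mathcal{U}+\mathbb{B}^n(0;\varepsilon).
\end{equation}
By \eqref{pt}, all sets $\mathcal{S}_\varepsilon(T+1)$ lie in one ball. The velocity sets are compact and convex, so $\mathcal{S}_\varepsilon(t)$ and $\mathcal{R}^{f,G}(T)$ are compact by Filippov's theorem \cite{BP}. By Gronwall's inequality, $\mathcal{S}_\varepsilon(T+\varepsilon)$ lies within distance $O(\varepsilon)$ of $\mathcal{R}^{f,G}(T)$. Fix $\varepsilon$ so small that it misses $\mathbb{B}^n(y;\varepsilon)$, and let
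\[
\tau_0(x)=\min\big\{T+\varepsilon,\ \inf\{t\mid x\in\mathcal{S}_\varepsilon(t)\}\big\}.
\]
This Borel function is $0$ on $\mathbb{B}^n(0;\varepsilon)$. It is $T+\varepsilon$ on $\mathbb{B}^n(y;\varepsilon)$ and outside a bounded set. Along every solution of \eqref{infl}, $\tau_0(z(t))\le\tau_0(z(0))+t$.

Let $\tau$ be the $\eta$-mollification of $\tau_0$, with $\eta<\varepsilon$. Then $\tau(0)=0$, $\tau(y)=T+\varepsilon$, and $\nabla\tau$ is supported in an open ball $\mathcal{O}$ independent of $\eta$. Choose $\eta$ so that $\|f(x)-f(x-w)\|+\|G(x)-G(x-w)\|\le\varepsilon$ for $x\in\mathcal{O}$ and $\|w\|\le\eta$. If $x(t)$ solves $\dot x=f(x)+G(x)u$ in $\mathcal O$ with constant $u\in\mathcal U$, then each $x(t)-w$ solves \eqref{infl}. Averaging over $w$ yields $\tau(x(t))\le\tau(x(0))+t$. Hence $\ip{\nabla\tau(x)}{f(x)+G(x)u}\le1$ for all $x$ and $u$. Now \eqref{ham} and \eqref{equiv} give \eqref{sub}.
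\end{proof}

The second step must account for the fact that $\Ham$ is generally not convex in $p$. We use the following finite-dimensional case of the saddle point theorem \cite[Theorem 4.6]{Rab}. Let $\R^N=V\oplus X$ with $V\neq\{0\}$, and let $I\in C^1(\R^N)$ satisfy $\|\nabla I(z)\|\to\infty$ as $\|z\|\to\infty$. If $I\ge\beta$ on $X$ and $I(z)\to-\infty$ as $\|z\|\to\infty$ in $V$, then $I$ has a critical point at which $I\ge\beta$.

\stmt{Lemma 3} Let $\tau\in C^1(\R^n)$ be constant outside a compact set and satisfy $\tau(0)=0$ and \eqref{sub}. Then $\tau\le\Theta$.

\begin{proof}
Fix $y$ with $\Theta(y)<\infty$ and $\lambda\in(0,1)$. The $\eta$-mollification $d_\eta$ of $d$ satisfies $|d_\eta-d|\le C\eta$ and $\|\nabla d_\eta\|\le\rho+C\eta$, with $C$ independent of $\eta$. Define
\[
\Phi(x,p)=\tau(x)-\ip{x}{p}+\lambda d_\eta(p).
\]
Since $\nabla\tau$ and $\nabla d_\eta$ are bounded, $\|\nabla\Phi\|\to\infty$ at infinity. Moreover, $\Phi(\lambda y+v,v)=-\|v\|^2+O(1+\|v\|)$, while \eqref{theta} gives
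\[
\Phi(\lambda y,p)\ge\beta_\eta:=\tau(\lambda y)-\lambda\Theta(y)-C\eta\quad\text{for all }p.
\]
Apply the saddle point theorem to $I(x,p)=\Phi(\lambda y+x,p)$, with $V=\{(v,v)\mid v\in\R^n\}$ and $X=\{0\}\times\R^n$. We obtain $(x_\eta,p_\eta)$ with
\[
p_\eta=\nabla\tau(x_\eta),\qquad x_\eta=\lambda\nabla d_\eta(p_\eta),\qquad\Phi(x_\eta,p_\eta)\ge\beta_\eta.
\]
By \eqref{sub}, $\|x_\eta\|\le\lambda\rho(p_\eta)+C\eta\le\lambda\|x_\eta\|+C\eta$. Thus $x_\eta\to0$ and $p_\eta\to\nabla\tau(0)$ as $\eta\to0$. Again by \eqref{sub}, $\rho(\nabla\tau(0))=0$, so $d(\nabla\tau(0))=0$ and $\Phi(x_\eta,p_\eta)\to0$. It follows that $\tau(\lambda y)\le\lambda\Theta(y)$. Let $\lambda\to1$.
\end{proof}

\stmt{Theorem 1} Under Assumption 1, for every $T\ge0$ the set $\K(T)$ is compact and convex, contains $0$, and satisfies
\[
\K(T)\subseteq\mathcal{R}^{\mathcal G}_{pt}(T)\subseteq\mathcal{R}^{\mathcal G}(T).
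\]

\begin{proof}
If some system in $\mathcal{D}_{pt}$ cannot reach $y$ within time $T$, Lemmas 2 and 3 give $\Theta(y)\ge\tau(y)>T$. This proves the first inclusion, and hence boundedness. The function $\Theta$ is a supremum of affine functions with $\Theta(0)=0$, so $\K(T)$ is closed, convex, and contains $0$.
\end{proof}

\subsection{Comparison with Guaranteed Velocities}

We next show that no choice of sets inside the GVS can certify a state that $\K(T)$ misses.

\stmt{Theorem 2} Under Assumption 1, every state reached by \eqref{odi} within time $T$ belongs to $\K(T)$.

\begin{proof}
Let $x$ solve \eqref{odi} on $[0,t_1]$ with $t_1\le T$. Let $\gamma$ be a test curve parametrized by arc length, and set $c(s)=\int_0^s\rho(\gamma)$. For $\lambda\in(0,1)$, consider
\[
\Psi(t,s)=\lambda\ip{x(t)}{\gamma(s)}-t-c(s)\quad\text{on }[0,t_1]\times[0,S].
\]
Suppose that $\Psi$ has a positive maximum at $(t,s)$. Then $x(t)\ne0$, so $t>0$.

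If $\rho(\gamma(s))<\|x(t)\|$, then Lemma 1 and \eqref{equiv} give $\partial_t\Psi(t',s)\le\lambda-1<0$ for $t'$ near $t$. Decreasing $t$ increases $\Psi$, a contradiction. Otherwise $\rho(\gamma(s))\ge\|x(t)\|>0$, so $s>0$. Then $\partial_s\Psi(t,s')\le\lambda\|x(t)\|-\rho(\gamma(s'))<0$ for $s'$ near $s$, and decreasing $s$ gives a contradiction.

Hence $\Psi(t_1,S)\le0$. Letting $\lambda\to1$ shows that $\gamma$ does not exclude $(x(t_1),T)$.
\end{proof}

The difference is greatest without full actuation, when \eqref{odi} cannot leave the origin.

\stmt{Corollary 1} For $T>0$, the following are equivalent: (i) $\mathrm{rank}\,[\,a\ \ B\,]=n$; (ii) $\K(T)$ has nonempty interior; (iii) $\mathcal{R}^{\mathcal G}(T)$ has nonempty interior.

\begin{proof}
Theorem 1 shows that (ii) implies (iii), and the constant system $(a,B)$ shows that (iii) implies (i). Given $y$ and a test curve, let $s$ be the last parameter with $\rho(\gamma(s))\le\|y\|$. Then $\ell(\gamma)\ge\|y\|\|\gamma(S)-\gamma(s)\|$, which shows that
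\[
\Theta(y)\le\sup\{\ip{y}{p}\mid\rho(p)\le\|y\|\}.
\]
Under (i), the convex hull of $\{0\}\cup(a+B\mathcal U)$ contains a ball $\mathbb{B}^n(w_0;2\varepsilon)$ with $\varepsilon>0$. If $w\in\mathbb{B}^n(w_0;\varepsilon)$ and $\rho(p)\le\varepsilon/L$, then
\[
\ip{w}{p}+\varepsilon\|p\|\le h(p)_+\le1+\varepsilon\|p\|.
\]
Therefore $\Theta(tw)\le t$ whenever $t>0$ and $t\|w\|\le\varepsilon/L$. Thus $t\,\mathbb{B}^n(w_0;\varepsilon)\subseteq\K(T)$ for small $t>0$.
\end{proof}

The following membership test avoids computing $d$.

\stmt{Corollary 2} Suppose that
\begin{equation}\label{test}
\ip{y}{p(T)}\le\int_0^Th(p(t))\,dt
\end{equation}
for every Lipschitz $p:[0,T]\to\R^n$ with $\|\dot p\|\le L\|p\|$. Then $y\in\K(T)$.

\begin{proof}
Otherwise, a trimmed test curve $\gamma$ excludes $(y,T)$. Parametrize it on $[0,S]$ so that $\|\dot\gamma\|=L\|\gamma\|$, with $S=0$ if it is a point. By \eqref{rho}, $\ell(\gamma)\ge\int_0^S(h(\gamma)-1)_+$. Extend $\gamma$ by $\gamma(0)$ to negative parameters, and let $p(t)=\gamma(t+S-T)$. Since $h(\gamma(0))\le1$, we obtain $\int_0^Th(p)\le T+\ell(\gamma)<\ip{y}{p(T)}$, contradicting \eqref{test}.
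\end{proof}

\section{Optimality of the Reachable Set}

We now construct consistent systems that fail to reach a prescribed state, first in $\mathcal{D}_{pt}$ and then in $\mathcal{D}_{con}$.

\subsection{Exact Reachable Set -- Pointwise Bounds}

We call a test curve \textit{nested} if, for every $s$,
\[
\rho(q)\le\rho(\gamma(s))\quad\text{for all $q$ in the convex hull of }\gamma([0,s]).
\]

\stmt{Lemma 4} If a nested test curve excludes $(y,T)$, then $y\notin\mathcal{R}^{\mathcal G}_{pt}(T)$.

\begin{proof}
Parametrize the curve by arc length, let $c(s)=\int_0^s\rho(\gamma)$, and define the convex Lipschitz function
\[
\tau_0(x)=\max_{0\le s\le S}\big(\ip{x}{\gamma(s)}-c(s)\big).
\]
Then $\tau_0(0)=0$ and $\tau_0(y)>T$. If $s>0$ is a maximizer at $x$, then $c(s)-c(s')\le\|x\|(s-s')$ for all $s'<s$, so $\rho(\gamma(s))\le\|x\|$. This also holds if $s=0$. At points of differentiability, $\nabla\tau_0(x)=\gamma(s)$.

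For $r\ge0$, let $s_r$ be the last parameter with $\rho(\gamma(s_r))\le r$, and let $\mathcal{C}_r$ be the convex hull of $\gamma([0,s_r])$. These compact convex sets increase with $r$, and $\nabla\tau_0(x)\in\mathcal{C}_{\|x\|}$. Nestedness gives $\rho\le r$ on $\mathcal{C}_r$. Let $\tau_\eta$ be the $\eta$-mollification of $\tau_0$ and write $p=p(x)=\nabla\tau_\eta(x)$. By convexity, $p\in\mathcal{C}_{\|x\|+\eta}$. With $P=\max\|\gamma\|$, relation \eqref{equiv} yields
\begin{equation}\label{almost}
\Ham(\|x\|,p)\le\Ham(\|x\|+\eta,p)+LP\eta\le1+LP\eta.
\end{equation}

Let $M=\max\{\|p\|\|B^Tp\|,\ L_G\|x\|\|p\|^2,\ \eta\}$, and define
\[
f(x)=a-\frac{L_f\|x\|^2\,p}{\max\{\|x\|\|p\|,\eta\}},\qquad G(x)=B-\frac{L_G\|x\|\,pp^TB}{M}.
\]
This pair is locally Lipschitz and satisfies \eqref{pt}. We have
\[
\ip{p}{f(x)}\le\ip{a}{p}-L_f\|x\|\|p\|+L_f\eta,\qquad G(x)^Tp=\Big(1-\frac{L_G\|x\|\|p\|^2}{M}\Big)B^Tp.
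\]
If $M>\eta$, then $\|G(x)^Tp\|=(\|B^Tp\|-L_G\|x\|\|p\|)_+$. If $M=\eta$, then $\|G(x)^Tp\|^2\le\|B^Tp\|^2\le\|B\|\eta$. Together with \eqref{almost}, this shows that along every trajectory
\[
\frac{d}{dt}\tau_\eta(x(t))\le\kappa_\eta:=1+(LP+L_f)\eta+\sqrt{\|B\|\eta}.
\]
For small $\eta$ we have $\tau_\eta(y)-\tau_\eta(0)>\kappa_\eta T$, so this system cannot reach $y$ within time $T$.
\end{proof}

The sublevel sets of $\rho$ need not be convex, so nestedness requires more than monotonicity of $\rho(\gamma)$. Without drift, we obtain it from a Sturm-type comparison between the coordinates of an optimal curve.

\stmt{Lemma 5} Let $a=0$ and $\sigma_n>0$. If $y\notin\K(T)$, then a nested test curve excludes $(y,T)$.

\begin{proof}
Increasing $T$ slightly, we may assume $T>0$. By Corollary 2, there is a curve with $\|\dot p\|\le L\|p\|$ and
\begin{equation}\label{viol}
\ip{y}{p(T)}>\int_0^T\|\Sigma p\|\,dt.
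\end{equation}
A small rotation of the curve preserves both properties and makes all coordinates of $p(T)$ nonzero. Reflecting coordinate axes, we may assume that they are positive. Among curves with this endpoint and $\|\dot p\|\le L\|p\|$, choose one minimizing the integral; it exists by the Arzel\`a--Ascoli theorem. Replacing each coordinate by its absolute value, we may assume $p_i\ge0$. By Gronwall's inequality, $p$ never vanishes. After scaling, $\|\Sigma p(0)\|=1$.

Apply the Pontryagin maximum principle \cite{BP} to $\dot p=L\|p\|v$, $\|v\|\le1$. The data are smooth near the optimal curve. As $p(0)$ is free, the adjoint variable satisfies $\xi(0)=0$. The cost multiplier is therefore nonzero, since otherwise $\xi\equiv0$ as well. We obtain
\[
\dot\xi=\frac{\Sigma^2p}{\|\Sigma p\|}-L\|\xi\|\frac{p}{\|p\|},\qquad\ip{\xi}{\dot p}=L\|p\|\|\xi\|.
\]
It follows that $\frac{d}{dt}\ip{\xi}{p}=\|\Sigma p\|>0$. Thus, on $(0,T]$, we have $\ip{\xi}{p}>0$ and $\dot p=L\|p\|\xi/\|\xi\|$. In particular, $\|p\|$ is increasing.

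On $(0,T]$, each pair $(\xi_i,p_i)$ solves a homogeneous linear system with continuous coefficients. At an interior zero of $p_i\ge0$ we would have $\dot p_i=0$, hence $\xi_i=0$, and so $p_i\equiv0$. This contradicts $p_i(T)>0$, so $p_i>0$ on $(0,T]$. For $i<j$,
\[
\frac{d}{dt}(\xi_ip_j-\xi_jp_i)=\frac{(\sigma_i^2-\sigma_j^2)p_ip_j}{\|\Sigma p\|}\ge0.
\]
Since $\xi(0)=0$, we get $\xi_ip_j-\xi_jp_i\ge0$. Hence $p_i/p_j$ is nondecreasing on $(0,T]$.

Fix $t>0$ and $q$ in the convex hull of $p([0,t])$. The two monotonicity properties imply that $\|q\|\le\|p(t)\|$ and that $q_i=k_ip_i(t)$ with $0\le k_1\le\dots\le k_n$. Let $\mu=\|\Sigma p(t)\|/\|p(t)\|$, and let $j$ be the largest index with $\sigma_j\ge\mu$. Then $(\sigma_i^2-\mu^2)(k_i^2-k_j^2)\le0$ for every $i$, so
\[
\|\Sigma q\|^2-\mu^2\|q\|^2=\sum_i(\sigma_i^2-\mu^2)k_i^2p_i(t)^2\le k_j^2\sum_i(\sigma_i^2-\mu^2)p_i(t)^2=0.
\]
For $q\ne0$, we conclude that
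\[
L\rho(q)=\Big(\frac{\|\Sigma q\|}{\|q\|}-\frac1{\|q\|}\Big)_+\le\Big(\mu-\frac1{\|p(t)\|}\Big)_+=L\rho(p(t)).
\]
Thus $p$ is a nested test curve. Taking $q=p(0)$ also gives $1\le\mu\|p(0)\|\le\|\Sigma p(t)\|$. Therefore $\ell(p)=\int_0^T\|\Sigma p\|\,dt-T$, and \eqref{viol} says that $p$ excludes $(y,T)$.
\end{proof}

For isotropic actuation, a rearrangement handles arbitrary drift.

\stmt{Lemma 6} Let $\Sigma=\sigma I$. If $y\notin\K(T)$, then a nested test curve excludes $(y,T)$.

\begin{proof}
Take a trimmed test curve $\gamma$ excluding $(y,T)$. A single point is nested, so assume that $\gamma$ avoids $0$. Write $a=\|a\|e$ with $\|e\|=1$. By \eqref{rho}, $\rho(p)$ depends only on $\|p\|$ and on the angle in $[0,\pi]$ between $p$ and $e$. It is nondecreasing in the norm and nonincreasing in the angle.

Let $r(s)$ and $\theta(s)$ be the norm and angle of $\gamma(s)$. They are Lipschitz and satisfy $\dot r^2+r^2\dot\theta^2\le\|\dot\gamma\|^2$. Define
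\[
\bar r(s)=\min_{s'\ge s}r(s'),\qquad\bar\theta(s)=\max_{s'\ge s}\theta(s'),\qquad\bar\gamma=\bar r\,(\cos\bar\theta\,e+\sin\bar\theta\,e'),
\]
where the unit vector $e'\perp e$ is chosen so that $\bar\gamma(S)=\gamma(S)$. If $n=1$, the angle is constant and we take $e'=0$. We have $\bar r\le r$, $\bar\theta\ge\theta$, $|\dot{\bar r}|\le|\dot r|$, and $|\dot{\bar\theta}|\le|\dot\theta|$. Hence $\rho(\bar\gamma)\le\rho(\gamma)$ and $\|\dot{\bar\gamma}\|\le\|\dot\gamma\|$, so $\bar\gamma$ is a test curve excluding $(y,T)$.

The set $\bar\gamma([0,s])$ lies in the planar sector with radius $\bar r(s)$ and angles in $[\bar\theta(s),\pi]$. This sector is convex, and $\rho\le\rho(\bar\gamma(s))$ on it. Thus $\bar\gamma$ is nested.
\end{proof}

\stmt{Theorem 3} Under Assumption 1, suppose that $a=0$ or that the actuation is isotropic. Then
\[
\mathcal{R}^{\mathcal G}_{pt}(T)=\K(T)\quad\text{for all }T\ge0.
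\]
In particular, $\mathcal{R}^{\mathcal G}_{pt}(T)$ is convex.

\begin{proof}
Theorem 1 and Lemmas 4--6 cover every case except $a=0$, $\sigma_n=0$. In that case $e_n^TB=0$. For small $c\ge0$, the pair $f=0$, $G(x)=(I-c\,e_nx^T)B$ lies in $\mathcal{D}_{con}$, and its trajectories satisfy $x_n=-\frac c2\sum_{i<n}x_i^2$. Using two values of $c$ gives $\mathcal{R}^{\mathcal G}(T)=\{0\}$, and Theorem 1 completes the proof.
\end{proof}

\subsection{Asymptotically Exact Reachable Set -- Global Bounds}

The systems in Lemma 4 may have Lipschitz constants larger than $L_f$ and $L_G$, so Theorem 3 does not bound $\mathcal{R}^{\mathcal G}(T)$ from the outside. We now obtain such a bound, together with an explicit subset of $\K(T)$ that matches it asymptotically.

\stmt{Lemma 7} Let $a=0$ and $0\le t_1\le T$. Let $z(0)=0$ and $\dot z=\Sigma w(t)$, with $\|w(t)\|\le1$. Then $y\in\K(T)$ whenever
\begin{equation}\label{run}
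e^{Lt_1}\|y-z(t_1)\|+L\int_0^{t_1}e^{Lt}\|z(t)\|\,dt\le\frac{\sigma_n}{L}\big(1-e^{-L(T-t_1)}\big).
\end{equation}

\begin{proof}
We verify \eqref{test}. Let $t_0=T-t_1$. Unless $p\equiv0$, we may scale $p$ so that $\|p(t_0)\|=1$. Then $e^{-L|t|}\le\|p(t_0+t)\|\le e^{L|t|}$. Thus $\int_0^{t_0}\|\Sigma p\|$ is at least the right hand side of \eqref{run}. For $0\le t\le t_1$,
\[
\frac{d}{dt}\ip{z(t)}{p(t_0+t)}\le\|\Sigma p(t_0+t)\|+Le^{Lt}\|z(t)\|.
\]
Integrating shows that $\ip{y}{p(T)}-\int_{t_0}^T\|\Sigma p\|$ is at most the left hand side of \eqref{run}.
\end{proof}

\stmt{Theorem 4} Under Assumption 1, let $n\ge2$, $a=0$, and $\sigma_n>0$. Set $\delta=\sqrt{2\sigma_n/\sigma_{n-1}}$ and
\[
\Lambda(\beta)=\Big\{y\ \Big|\ |y_n|+\frac L2\sum_{i<n}\frac{y_i^2}{\sigma_i}\le\frac{\beta\sigma_n}{L}\Big\}.
\]
Then, for every $T\ge0$,
\[
\Lambda\big(e^{-\delta}-e^{-LT}\big)\subseteq\K(T)\subseteq\mathcal{R}^{\mathcal G}(T)\subseteq\Lambda\big((1+\delta^2/2)(1-e^{-LT})\big).
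\]

\begin{proof}
The middle inclusion is Theorem 1. For the first, write $\psi(z)=\frac L2\sum_{i<n}z_i^2/\sigma_i$ and let $y\in\Lambda(e^{-\delta}-e^{-LT})$. Necessarily $\delta\le LT$ and $\psi(y)\le\sigma_n/L$. Along $\dot z=\Sigma z/\|z\|$ in the hyperplane $z_n=0$,
\[
\dot\psi=L\|z\|\ge\sqrt{2L\sigma_{n-1}\psi}.
\]
Followed backward from $y-y_ne_n$, this flow therefore reaches $0$ in a time
\[
t_1\le\sqrt{2\psi(y)/(L\sigma_{n-1})}\le\delta/L,
\]
where $t_1=0$ if $\psi(y)=0$. The resulting path from $0$ to $y-y_ne_n$ satisfies $L\int_0^{t_1}\|z\|=\psi(y)$. The left hand side of \eqref{run} is thus at most $e^\delta(|y_n|+\psi(y))\le\frac{\sigma_n}{L}(1-e^{\delta-LT})$, and Lemma 7 applies.

For the last inclusion, rescale states by $L/\sigma_n$ and time by $L$, so that $\sigma_n=L=1$. Write $B=\Sigma V^T$ with $V^TV=I$. For $i<n$, let $k_i=1/(\sigma_i+1)$, and define
\[
\chi(x)=\frac12\sum_{i<n}k_ix_i^2,\qquad\mu(x)=\min\Big\{1,\sqrt{x_n^2+2\chi(x)}\Big\},
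\]
\[
\omega(x)=\big(\sigma_1k_1x_1,\dots,\sigma_{n-1}k_{n-1}x_{n-1},\mu(x)\big)^T.
\]
Since $\sigma_i^2k_i^2+k_i=(1-k_i)^2+k_i\le1$, the map $\omega$ is $1$-Lipschitz. Also $\omega(0)=0$, so
\[
f(x)=-L_f\|\omega(x)\|e_n,\qquad G(x)=\big(\Sigma-L_Ge_n\omega(x)^T\big)V^T
\]
defines a pair in $\mathcal{D}_{con}$.

Let $\varphi=x_n+\chi$. Then $\ip{\nabla\varphi}{e_n}=1$ and $\Sigma\nabla\varphi=\omega+(1-\mu)e_n$. Using $1-L_G=L_f$, we find that along every trajectory
\[
\dot\varphi\le\|L_f\omega+(1-\mu)e_n\|-L_f\|\omega\|\le1-\mu.
\]
If $\varphi\le1$, then $x_n^2+2\chi=\varphi^2+2(1-\varphi)\chi+\chi^2\ge\varphi^2$, so $\mu\ge\varphi$ and $\dot\varphi\le1-\varphi$. Since $\varphi$ starts at $0$, it never reaches $1$ and satisfies $\varphi(x(t))\le1-e^{-t}$.

Repeating the construction with the last axis reflected gives $|y_n|+\chi(y)\le1-e^{-T}$ on $\mathcal{R}^{\mathcal G}(T)$. Finally, $\psi\le(1+1/\sigma_{n-1})\chi=(1+\delta^2/2)\chi$.
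\end{proof}

\stmt{Corollary 3} In the setting of Theorem 4, fix $n$ and $LT>0$, and let $\delta\to0$. Then $\K(T)$ occupies a fraction $1-O(\delta)$ of the volume of $\mathcal{R}^{\mathcal G}(T)$. The reachable set of \eqref{odi} occupies a fraction $O(\delta^{n-1})$.

\begin{proof}
For $\beta>0$, rescaling the axes shows that the volume of $\Lambda(\beta)$ is
\[
c_n\,\beta^{(n+1)/2}(\sigma_n/L)^n\prod_{i<n}\sqrt{\sigma_i/\sigma_n},
\]
where $c_n>0$ depends only on $n$. The first claim follows from Theorem 4. The second follows because solutions of \eqref{odi} remain in $\mathbb{B}^n(0;\sigma_n/L)$.
\end{proof}

\section{Examples}

We use the data reported for the two examples in \cite{SO}, both of which have $L_f=L_G=1$. Theorem 3 applies to each: the first has no initial drift, and the second is isotropic.

\subsection{Three-Dimensional Nonlinear System}

Here $a=0$, $\sigma_1\approx11.43$, $\sigma_2\approx5.60$, and $\sigma_3=2.5$. By Lemma 1, guaranteed velocities certify no state farther than $1.25$ from the origin, at any horizon. In Lemma 7, take $T=0.5$, $t_1=0.19$, $z(t)=\pm\sigma_1te_1$, and $y=z(t_1)$. The two sides of \eqref{run} are
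\[
\frac{\sigma_1}{2}\big(1-0.62\,e^{0.38}\big)\approx0.534\qquad\text{and}\qquad1.25\big(1-e^{-0.62}\big)\approx0.578.
\]
By convexity, the entire segment between $\pm2.17e_1$ is guaranteed to be reachable within half a second.

\subsection{Decoupled Quadrocopter Dynamics}

Here $\Sigma=\sigma I$ with $\sigma\approx111.11$, and $a=\alpha e$ with $\|e\|=1$ and $\alpha\approx15.73$. Since $3\alpha\le\sigma$, there are $b\ge\zeta>0$ with
\[
b+\zeta=(\sigma+\alpha)/L,\qquad b\zeta=\alpha(\sigma+\alpha)/L^2,
\]
namely $b\approx54.2$ and $\zeta\approx9.2$. Let $g(p)=\zeta\ip{e}{p}+b\|p\|$ be the support function of $\mathbb{B}^2(\zeta e;b)$. For $p\ne0$ and $c=\ip{e}{p}/\|p\|$,
\[
L^2\|\nabla g(p)\|^2=(\sigma+\alpha)^2+2\alpha(\sigma+\alpha)(c-1)\le(\sigma+\alpha c)^2.
\]
As $g(p)=\ip{\nabla g(p)}{p}$, every nonzero curve with $\|\dot p\|\le L\|p\|$ satisfies
\[
\frac{d}{dt}\big[(1-\exp(-Lt))\,g(p)\big]\le L\|p\|\|\nabla g(p)\|\le h(p).
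\]
Corollary 2 gives $(1-\exp(-LT))\,\mathbb{B}^2(\zeta e;b)\subseteq\K(T)$.

Conversely, the pair $f(x)=a-L_fx$, $G(x)=(1-L_G\|x\|/\sigma)_+B$ lies in $\mathcal{D}_{con}$. It satisfies $\frac{d}{dt}\|x\|\le\sigma+\alpha-L\|x\|$ while $\|x\|\le\sigma/L_G$, and here $(\sigma+\alpha)/L<\sigma/L_G$. Thus, even under global Lipschitz bounds, the farthest guaranteed state is at distance exactly
\[
\frac{\sigma+\alpha}{L}\big(1-\exp(-LT)\big)\approx63.42\big(1-\exp(-2T)\big),
\]
and $\K(T)$ attains this distance. For $T\ge1.05$, it exceeds the radius $\sigma/L\approx55.56$ beyond which no velocity is guaranteed.

\section{Conclusion and Future Work}

Allowing different systems to take different paths to a target leads to a convex underapproximation of the GRS, given by the single formula \eqref{theta}. It contains everything certified by guaranteed velocities and can be larger by an unbounded factor in volume. With zero initial drift or isotropic actuation, it is the largest set that the pointwise bounds can justify.

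We have not proved exactness when nonzero drift and anisotropic actuation occur together, although Theorems 1 and 2 and the criterion in Lemma 4 remain valid there. Under global Lipschitz bounds, Theorem 4 determines the GRS only asymptotically, and an exact description remains open. Finally, Theorem 1 shows that each consistent system has an input reaching the target, but this input may depend on the unknown dynamics. It would be valuable to determine which states of $\K(T)$ can be approached by online controllers such as those of \cite{Meng,RPC}.

\begin{thebibliography}{99}

\bibitem{O} M.~Ornik, ``Guaranteed reachability for systems with unknown dynamics,'' in \emph{59th IEEE Conference on Decision and Control}, 2020, pp. 2756--2761.

\bibitem{SO} T.~Shafa and M.~Ornik, ``Reachability of nonlinear systems with unknown dynamics,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, pp. 2407--2414, 2023. Numbering follows arXiv:2108.11045, August 2021.

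\bibitem{SO2} T.~Shafa and M.~Ornik, ``Maximal ellipsoid method for guaranteed reachability of unknown fully actuated systems,'' in \emph{61st IEEE Conference on Decision and Control}, 2022.

\bibitem{SO3} T.~Shafa and M.~Ornik, ``Guaranteed reachability on Riemannian manifolds for unknown nonlinear systems,'' arXiv:2404.09850, 2024.

\bibitem{Meng} Y.~Meng, T.~Shafa, J.~Wei, and M.~Ornik, ``Online learning and control synthesis for reachable paths of unknown nonlinear systems,'' arXiv:2403.03413, 2024.

\bibitem{RPC} T.~Shafa, Y.~Meng, and M.~Ornik, ``Reachable predictive control: A novel control algorithm for nonlinear systems with unknown dynamics and its practical applications,'' arXiv:2510.02623, 2025.

\bibitem{EK} H.~El-Kebir, A.~Pirosmanishvili, and M.~Ornik, ``Online guaranteed reachable set approximation for systems with changed dynamics and control authority,'' arXiv:2203.10220, 2022.

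\bibitem{V} R.~Vinter, ``Convex duality and nonlinear optimal control,'' \emph{SIAM Journal on Control and Optimization}, vol.~31, no.~2, pp. 518--538, 1993.

\bibitem{BE} M.~Bardi and L.~C. Evans, ``On Hopf's formulas for solutions of Hamilton--Jacobi equations,'' \emph{Nonlinear Analysis}, vol.~8, no.~11, pp. 1373--1381, 1984.

\bibitem{Chow} Y.~T. Chow, J.~Darbon, S.~Osher, and W.~Yin, ``Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton--Jacobi equations,'' arXiv:1704.02524, 2017.

\bibitem{BC} O.~Bernardi and F.~Cardin, ``On $C^0$-variational solutions for Hamilton--Jacobi equations,'' arXiv:0904.4557, 2009.

\bibitem{BP} A.~Bressan and B.~Piccoli, \emph{Introduction to the Mathematical Theory of Control}. American Institute of Mathematical Sciences, 2007.

\bibitem{Rab} P.~H. Rabinowitz, \emph{Minimax Methods in Critical Point Theory with Applications to Differential Equations}, CBMS Regional Conference Series in Mathematics, vol.~65. American Mathematical Society, 1986.

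\end{thebibliography}

\end{document}
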